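# Sharp Uniform Convergence Rates for the Interval-Censored Calibration Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Interval-censored data reveal only an interval containing each event time, which makes calibration hard to assess. Yanagisawa and Akiyama proposed the metric IC-Cal, the $p$-th power of the $L^p$ distance between a calibration curve and the diagonal, and bounded its estimation error by a Rademacher complexity. This paper determines how far that guarantee can be improved. We construct a Case-2 model with independent monitoring in which the bound, applied to all covariate-free forecasters, is vacuous at every sample size $N$. For classes whose level sets have VC dimension $d$, we show that the worst-case uniform $L^p$ error of the curve has exact order $\min\{1,\sqrt{dp/N}\}$. Its distance to the diagonal nevertheless converges uniformly at rate $\sqrt{d/N}$, for all $p\in[1,\infty]$ simultaneously and under any censoring mechanism. This rate is worst-case optimal for every class of continuous forecasters closed under recalibration. For arbitrary classes, we bound the error by the Rademacher complexity of the level sets at the cost of one logarithmic factor, which is necessary for $p=\infty$.

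## 1. Introduction

In studies that inspect their subjects periodically, an event time is known only to lie between two visits (Turnbull, 1976; Huang & Wellner, 1997). The usual calibration check evaluates the predicted cumulative distribution function (CDF) at the event time, so it is unavailable for such data. Yanagisawa & Akiyama (2026) addressed this problem with IC-Cal. Each observation is spread uniformly between the predicted CDF values at its two endpoints, and the resulting *calibration curve* is compared with the diagonal.

When a model is selected or recalibrated using this metric, the empirical value must be accurate uniformly over all candidates. Their Proposition 5.4 obtains such a guarantee by controlling the entire curve through the Rademacher complexity of a class $\mathcal H_\pi$. They deduce an $N^{-1/2}$ rate provided that this complexity is $O(N^{-1/2})$.

We first show that this condition can fail completely, even without covariates. When observed intervals are nested, a single CDF can assign them nearly arbitrary contributions to the curve. The empirical curve then does not converge uniformly.

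Our main result is that the metric converges anyway, at the optimal rate. We prove that the curve can be estimated poorly only where it is steep, and we find the exact dependence on its slope. A steep curve cannot remain for long at any given distance from the diagonal, so these errors have little effect on the metric.

In summary, this paper contributes: (1) lower bounds showing that the existing guarantee can be vacuous and that control of the curve cannot give the optimal result; (2) matching upper and lower bounds for both the curve and the metric, for classes whose level sets have finite VC dimension; and (3) a guarantee for arbitrary classes, with an example showing that its logarithmic factor is necessary for $p=\infty$.

## 2. Interval-Censored Data and Calibration

### 2.1. Data

We observe $N$ independent copies of $Z=(X,L,R)\sim P$, where $0\le L\le R\le\infty$. The event time $Y$ lies in $(L,R]$, or equals $L=R$ if it is observed exactly. We write $P_N$ for the empirical measure and $Ph$ for the expectation of $h$.

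Our upper bounds hold for every $P$. Our lower bounds use Case-1 or Case-2 data, in which $(L,R]$ is the cell containing $Y$ in the partition made by one or two monitoring times $\mathbf M$. They all satisfy *independent monitoring*, $Y\perp\mathbf M\mid X$, with an absolutely continuous event time.

The letters $c,C$ denote positive universal constants that may change between occurrences. Suprema are assumed measurable.

### 2.2. Calibration Curve and Metric

A *forecaster* is a conditional CDF $F(y|x)$ with $F(0|x)=0$ and $F(\infty|x)=1$. Put $\lambda=F(L|X)$, $\rho=F(R|X)$, and

$$
\pi(u,\lambda,\rho)=\mathbf 1\{\rho\le u\}+\mathbf 1\{\lambda<u<\rho\}\frac{u-\lambda}{\rho-\lambda}. \tag{1}
$$

**Definition 2.1.** The calibration curve, its slope, and the calibration error are

$$
G_F(u)=P\,\pi(u,\lambda,\rho),\qquad
g_F(u)=P\,\frac{\mathbf 1\{\lambda<u<\rho\}}{\rho-\lambda},\qquad
\gamma_p(F)=\|G_F-\mathrm{id}\|_p .
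$$

Here $0/0=0$, and norms are taken on $[0,1]$ with $p\in[1,\infty]$. Replacing $P$ by $P_N$ defines $\hat G_F$, $\hat g_F$, and $\hat\gamma_p(F)$.

IC-Cal is $\gamma_p^p$ for $p<\infty$. The curve $G_F$ is the CDF of a probability measure on $[0,1]$, and this measure is at least $g_F(u)\,du$. In particular, $\int g_F\le1$. The same holds for the empirical versions.

### 2.3. Classes of Forecasters

**Definition 2.2.** The *level dimension* of a nonempty class $\mathcal F$ is the VC dimension of its level sets

$$
\{(x,y):F(y|x)\le t\},\qquad F\in\mathcal F,\ t\in\mathbb R .
$$

The class is *closed under recalibration* if $\varphi\circ F\in\mathcal F$ for every $F\in\mathcal F$ and every increasing homeomorphism $\varphi$ of $[0,1]$.

This is the usual dimension of a VC-major class (see Baraud, 2016). For fully observed data, the functions (1) are exactly the indicators of level sets. Closing a class under recalibration does not change its dimension, so all recalibrations of one trained model form a class of dimension one.

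Let $\mathcal F_d$ be the class of all continuous forecasters on the covariate space $\{1,\dots,d\}$. Its level dimension is $d$, since a shattered set contains at most one point per covariate value. The class $\mathcal F_1$ consists of the covariate-free forecasters.

## 3. Limits of the Rademacher Bound

Let $\mathrm{Rad}(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}N^{-1}\sum_i\sigma_ih(Z_i)$, where the $\sigma_i$ are independent fair signs. Let $\mathcal H_\pi$ consist of the functions (1) with $F\in\mathcal F$ and $u\in[0,1]$. Yanagisawa & Akiyama (2026, Proposition 5.4) state that, with probability at least $1-\delta$,

$$
\sup_{F\in\mathcal F}|\hat\gamma_p^p(F)-\gamma_p^p(F)|
\le p\left(2\,\mathrm{Rad}(\mathcal H_\pi)+\sqrt{2\log(1/\delta)/N}\right). \tag{2}
$$

**Example 3.1 (Nested Monitoring).** Let $X$, $T$, and $Y$ be independent. The covariate $X$ is uniform on $\{1,\dots,d\}$ and $T$ is uniform on $(0,1)$. The event time has a positive density on $(0,\infty)$ with $\Pr(2<Y\le3)\ge1/2$. The monitoring times are $\mathbf M=(2-T,\,3+T)$.

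**Theorem 3.2.** *Let $\mathcal F=\mathcal F_1$.*

*(a) In Example 3.1 with $d=1$, $\mathrm{Rad}(\mathcal H_\pi)\ge1/4$ for every $N$.*

*(b) Suppose that the law of $(L,R)$ is at least a positive multiple of Lebesgue measure on some nonempty open subset of $\{0<l<r<\infty\}$. Then there is $c_P>0$ such that $\mathrm{Rad}(\mathcal H_\pi)\ge c_P(\log N)^{3/4}/\sqrt N$ for all large $N$.*

By convexity, $\gamma_p^p$ is largest when the curve is the CDF of a point mass, so it always lies in $[0,1/(p+1)]$. In case (a), the right side of (2) exceeds $p/2\ge1/(p+1)$, and the bound is vacuous. Part (b) shows that the condition $\mathrm{Rad}(\mathcal H_\pi)=O(N^{-1/2})$ also fails for ordinary smooth monitoring distributions.

One might try to repair (2) by measuring the error of the curve in $L^p$. The next theorem limits that approach.

**Theorem 3.3 (Lower Bound for the Curve).** *In Example 3.1, for all $d,N\ge1$ and $p\in[1,\infty]$,*

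$$
\mathbb E\sup_{F\in\mathcal F_d}\|\hat G_F-G_F\|_p\ \ge\ c\min\{1,\sqrt{dp/N}\}.
$$

These theorems are proved in Appendices B.1 and B.2.

**Remark.** The failure requires intervals with two nontrivial endpoints. On each of the left-censored, right-censored, and exact parts of the data, (1) is a monotone function of a single CDF value. It is therefore a mixture of level-set indicators, and standard VC bounds apply.

## 4. Sharp Theoretical Guarantees

In the upper bounds of this section, $P$ is arbitrary, $\mathcal F$ has level dimension at most $d$, $\delta\in(0,1/2]$, and

$$
\varepsilon=\sqrt{\frac{d+\log(1/\delta)}{N}} .
$$

### 4.1. Calibration Curve

**Theorem 4.1 (Slope-Weighted Concentration).** *With probability at least $1-\delta$, for all $F\in\mathcal F$ and $u\in[0,1]$,*

$$
|\hat G_F(u)-G_F(u)|\le C\varepsilon\sqrt{\log\big(e+\min\{g_F(u),\hat g_F(u)\}\big)} . \tag{3}
$$

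**Corollary 4.2.** *On the same event, $\sup_{F\in\mathcal F}\|\hat G_F-G_F\|_p\le\min\{1,C\varepsilon\sqrt p\}$ for all $p\in[1,\infty]$.*

Both are proved in Appendix B.3. Integrating the tail bound gives $C\min\{1,\sqrt{dp/N}\}$ in expectation, which matches Theorem 3.3. The construction for that theorem also shows that $\sqrt{\log}$ in (3) cannot be replaced by an increasing function of smaller order.

### 4.2. Calibration Metric

The factor $\sqrt p$ disappears when we estimate only the distance to the diagonal.

**Theorem 4.3 (Concentration of the Metric).** *With probability at least $1-\delta$,*

$$
\sup_{p\in[1,\infty]}\ \sup_{F\in\mathcal F}\ |\hat\gamma_p(F)-\gamma_p(F)|\le C\varepsilon .
$$

**Theorem 4.4 (Lower Bound for the Metric).** *Let $\mathcal F$ be any class of continuous forecasters that is closed under recalibration and has level dimension at least $d\ge1$. There is a Case-2 model with independent monitoring such that, for all $N$ and $p\in[1,\infty]$,*

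$$
\mathbb E\sup_{F\in\mathcal F}|\hat\gamma_p(F)-\gamma_p(F)|\ge c\min\{1,\sqrt{d/N}\}.
$$

The proofs are in Appendices B.4 and B.5.

**Significance for Model Selection.** For a class of continuous forecasters closed under recalibration, the metric converges uniformly over forecasters and distributions exactly when the level dimension is finite. The worst-case rate is then the usual VC rate for fully observed data. In Example 3.1, the uniform error of $\hat\gamma_\infty$ is $O(N^{-1/2})$ although the uniform error of the curve stays bounded away from zero.

### 4.3. Empirical Minimizers

Applying Theorem 4.3 to a minimizer and to each competitor gives the following.

**Corollary 4.5.** *With probability at least $1-\delta$, every minimizer $\hat F$ of $\hat\gamma_p$ over $\mathcal F$ satisfies $\gamma_p(\hat F)\le\inf_{\mathcal F}\gamma_p+C\varepsilon$. If the infimum is zero and $p<\infty$, then $\gamma_p^p(\hat F)\le(C\varepsilon)^p$.*

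The infimum is zero when $\mathcal F$ contains the true CDF and censoring is non-informative (Yanagisawa & Akiyama, 2026, Theorem 5.3). IC-Cal then decays as $N^{-p/2}$, whereas their Corollary 5.5 gives at best $N^{-1/2}$. A standard two-point argument, given in Appendix B.6, shows that neither the exponent nor the need for such a condition can be improved.

**Proposition 4.6.** *Fix $p<\infty$ and consider covariate-free Case-1 data with monitoring time $1$. There is $c_p>0$ with the following properties for every $N$.*

*(a) Every estimator has $\gamma_p^p(\hat F)\ge c_pN^{-p/2}$ with probability at least $1/3$ under some law of $Y$.*

*(b) There is a class $\mathcal F$ of two forecasters such that every $\mathcal F$-valued estimator has $\gamma_p^p(\hat F)-\min_{\mathcal F}\gamma_p^p\ge c_pN^{-1/2}$ with probability at least $1/3$ under some law of $Y$.*

## 5. Extension to Arbitrary Classes

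Bound (2) applies to every class and adapts to $P$. We now give a replacement with both properties. Let $r_N$ be the larger of the Rademacher complexities of

$$
\{\mathbf 1\{\lambda\le t\}:F\in\mathcal F,\ t\in\mathbb R\}
\quad\text{and}\quad
\{\mathbf 1\{\rho\le t\}:F\in\mathcal F,\ t\in\mathbb R\}.
$$

**Theorem 5.1.** *Let $\mathcal F$ and $P$ be arbitrary, let $\delta\in(0,1/2]$, and put $\eta=r_N+\sqrt{\log(1/\delta)/N}$. With probability at least $1-\delta$,*

$$
\sup_{p\in[1,\infty]}\sup_{F\in\mathcal F}|\hat\gamma_p(F)-\gamma_p(F)|\le C\eta\log(2+1/\eta).
$$

For fully observed data, symmetrization gives the bound $C\eta$. The extra logarithm is a real cost of interval censoring.

**Theorem 5.2.** *For each large $N$, there are a finite class $\mathcal F$ and a Case-2 model with independent monitoring such that $r_N\le C/\sqrt N$ and, with probability tending to one as $N\to\infty$,*

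$$
\sup_{F\in\mathcal F}|\hat\gamma_\infty(F)-\gamma_\infty(F)|\ge c\,\frac{\log N}{\sqrt N}.
$$

The proofs are in Appendices B.7 and B.8.

## 6. Related Work

The closest work is Yanagisawa & Akiyama (2026). To our knowledge, (2) is the only earlier uniform guarantee for IC-Cal. The interpolation (1) also appears in calibration checks for count data (Czado et al., 2009) and right-censored data (Haider et al., 2020). For fully observed data, Kuleshov et al. (2018) and Dheur & Ben Taieb (2023) study recalibration and the corresponding $L^p$ metrics. For right-censored data, Qi et al. (2024) give asymptotic calibration guarantees, and Park et al. (2025) recalibrate using a Kolmogorov–Smirnov metric. By the remark in Section 3, our obstruction does not arise with fully observed or right-censored data.

Baraud (2016) bounds empirical processes indexed by VC-major classes. Those bounds do not transfer to $\mathcal H_\pi$, as Theorem 3.2(a) shows. We use the relative deviation inequality of Li et al. (2001), and Theorem 3.2(b) is a reduction to the matching lower bound of Shor (1986). Lemma A.1 combines a randomly shifted grid with Khinchin's representation of a unimodal density as a mixture of uniform densities. Helmbold et al. (1990) prove a linear dimension bound related to Lemma A.2 for nested differences of intersection-closed classes. The CDF–quantile identity used in Lemma A.3 is classical.

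## 7. Conclusion

Under interval censoring, estimating a calibration curve uniformly is harder than estimating its distance to the diagonal. For level dimension $d$, the worst-case rates are $\min\{1,\sqrt{dp/N}\}$ and $\min\{1,\sqrt{d/N}\}$, respectively. These results concern the observable metric, and they do not assert that small IC-Cal implies calibration for the latent event time. We have shown that the logarithm in Theorem 5.1 is necessary for $p=\infty$. Whether it is needed for a fixed finite $p$ remains open.

## Impact Statement

This work is theoretical. It clarifies when a calibration error computed on the data used for model selection can be trusted.

## A. Auxiliary Results

### A.1. Random Staircases

Fix $F$ and $u\in[0,1]$, and write $a=u-\lambda$ and $b=\rho-u$. A *$k$-staircase* is a set of observations of the form

$$
\bigcup_{j=1}^k\{s_j<a\le s_{j+1},\ 0<b\le t_j\},
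$$

where $0\le s_1\le\dots\le s_{k+1}$ and $0\le t_1\le\dots\le t_k$. We call a 1-staircase a *rectangle*.

Let $f(z)=e^z/(1+e^z)^2$ be the logistic density. Let $W$ have density $-2wf'(w)$ on $(0,\infty)$, so that $\mathbb E[1/W]=2f(0)=1/2$. Let $\Theta$ be independent and uniform on $[0,1)$. For $j\in\mathbb Z$, define

$$
s_j=e^{2W(j+\Theta)},\qquad B_j=\{s_j<a\le s_{j+1},\ 0<b\le e^Ws_j\}.
$$

The rectangles $B_j$ are disjoint.

**Lemma A.1.** *For every $F$ and $u$,*

$$
\hat G_F(u)-G_F(u)=(P_N-P)\{\rho\le u\}+\mathbb E_{W,\Theta}\,(P_N-P)\Big(\bigcup_jB_j\Big). \tag{4}
$$

*Proof.* Fix an observation with $a,b>0$, and let $j$ be the unique index with $s_j<a\le s_{j+1}$. Given $W$, the variable $\xi=\log(e^Ws_j/a)$ is uniform on $[-W,W)$. Its unconditional density is therefore $\int_{|z|}^\infty-f'(w)\,dw=f(z)$. The observation lies in the union with probability

$$
\Pr\big(\xi\ge\log(b/a)\big)=\frac a{a+b}.
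$$

Observations with $a\le0$ or $b\le0$ never lie in the union. Now use (1) and Fubini's theorem. ∎

**Lemma A.2.** *If $\mathcal F$ has level dimension at most $d$, the class of all $k$-staircases, over all $F\in\mathcal F$ and $u$, has VC dimension at most $900kd$.*

*Proof.* By Sauer's lemma, the number of traces of level sets on $m$ points is at most

$$
\sum_{i\le d}\frac{m^i}{i!}\le\sum_{i\ge0}\frac{(md)^i}{(i!)^2}\le e^{2\sqrt{md}}.
$$

We count chains $A_1\subseteq\dots\subseteq A_{2^h-1}$ of traces on an $n$-point set. Add the empty and full sets at the two ends, and choose the chain by bisecting its index range. At stage $i$, the sets already chosen divide the points into $2^i$ gaps, whose sizes $m_\ell$ sum to $n$. Each new set is determined by its trace on its gap. By Cauchy–Schwarz, this stage has at most

$$
\exp\Big(2\sum_\ell\sqrt{m_\ell d}\Big)\le\exp\big(2\sqrt{2^ind}\big)
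$$

choices. Multiplying over $0\le i<h$ gives at most $\exp(5\sqrt{2^hnd})$ chains.

Membership of $(x,l,r)$ in a $k$-staircase is a fixed Boolean function of the memberships of $(x,l)$ and $(x,r)$ in the $2k+2$ nested sets

$$
\{F<u-s_{k+1}\}\subseteq\dots\subseteq\{F<u-s_1\}\subseteq\{F\le u\}\subseteq\{F\le u+t_1\}\subseteq\dots\subseteq\{F\le u+t_k\}.
$$

On a finite set, each strict level set agrees with a non-strict one. Pad this chain by repetition to length $2^h-1$ with $2^h\le8k$. If $n$ observations are shattered, counting chains on their at most $2n$ endpoints gives $2^n\le\exp(20\sqrt{knd})$. Hence $n\le900kd$. ∎

### A.2. From the Curve to the Metric

**Lemma A.3.** *Let $G,H$ be CDFs of probability measures on $[0,1]$, and suppose that $dG\ge g(u)\,du$ with $g\ge0$. If $|G-H|\le\kappa(1+g)$ on $[0,1]$, then for all $p\in[1,\infty]$,*

$$
\|G-\mathrm{id}\|_p\le\|H-\mathrm{id}\|_p+2\kappa .
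$$

*Proof.* Let $D=G-\mathrm{id}$ and let $G^{-1}$ be the quantile function. For $q>0$, integrate $q(v-u)^{q-1}$ in both orders over

$$
\{u<v\le G(u)\}=\{G^{-1}(v)\le u<v\}.
$$

This gives $\int D_+^q=\int(v-G^{-1}(v))_+^q\,dv$. The region $\{G(u)<v<u\}=\{v<u<G^{-1}(v)\}$ gives the corresponding identity for negative parts.

The measure $g(u)\,du$ gives no mass to the atoms of $dG$. Also, $G(G^{-1}(v))=v$ whenever $G^{-1}(v)$ is not an atom. Therefore

$$
\int|D|^qg\,du\le\int_{\text{non-atoms}}|D|^q\,dG\le\int|v-G^{-1}(v)|^q\,dv=\int|D|^q\,du .
$$

For $q=0$, the resulting inequality is $\int g\le1$. Taking $q=p-1$ and using Hölder's inequality, we obtain for $p<\infty$

$$
\|D\|_p^p\le\int|D|^{p-1}|H-\mathrm{id}|+\kappa\int|D|^{p-1}(1+g)
\le\|D\|_p^{p-1}\big(\|H-\mathrm{id}\|_p+2\kappa\big).
$$

This proves the claim for finite $p$. Letting $p\to\infty$ completes the proof. ∎

### A.3. Known Probabilistic Bounds

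**Fact A.4 (Li et al., 2001).** Consider a class of sets of VC dimension at most $v\ge1$, and let $\nu\in(0,1/4]$ and $\delta\in(0,1/2]$. With probability at least $1-\delta$, every set $B$ in the class satisfies

$$
|(P_N-P)B|\le C\sqrt{\frac{v\log(1/\nu)+\log(1/\delta)}{N\nu}}\,(P_NB+PB+\nu).
$$

A *down-set* of a finite planar set is a subset that is closed downward in the coordinatewise order.

**Fact A.5 (Shor, 1986).** For $n$ independent uniform points in an axis-parallel square, with independent fair signs $\sigma_i$, and for all large $n$,

$$
\mathbb E\max_{S\text{ down-set}}\sum_{i\in S}\sigma_i\ge c\sqrt n\,(\log n)^{3/4}.
$$

This is the lower bound for up-right matching, expressed through Hall's theorem.

Finally, if $h$ takes values in $[0,1]$ and has variance $v>0$, then

$$
\mathbb E|(P_N-P)h|\ge\tfrac12\min\{\sqrt{v/N},\,v\}. \tag{5}
$$

Indeed, $S=N(P_N-P)h$ has $\mathbb ES^2=Nv$ and $\mathbb ES^4\le3(Nv)^2+Nv$. Hölder's inequality gives $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge Nv/\sqrt{3Nv+1}$.

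## B. Proofs

### B.1. Proof of Theorem 3.2

*Proof.* Take finitely many pairs with $0<l_i<y_0<r_i<\infty$, and let $S$ be a down-set of them. We first show that members of $\mathcal H_\pi$ approximate $\mathbf 1_S$ on these pairs.

The function $\phi_0(l)=\max(\{y_0\}\cup\{r_i:i\in S,\ l_i\ge l\})$ is nonincreasing, and $i\in S$ exactly when $r_i\le\phi_0(l_i)$. For small $\zeta>0$, the strictly decreasing function $\phi(l)=\phi_0(l)+\zeta(y_0-l)$ thus satisfies $r_i<\phi(l_i)$ on $S$ and $r_i>\phi(l_i)$ off $S$. Given $\kappa>0$, set

$$
F(l_i)=\tfrac12-\alpha e^{\kappa\phi(l_i)},\qquad F(r_i)=\tfrac12+\alpha e^{\kappa r_i},
$$

with $\alpha>0$ small enough that all values lie in $(0,1)$. These values increase strictly with their arguments, so they extend to a member of $\mathcal F_1$. As $\kappa\to\infty$,

$$
\pi\big(\tfrac12,F(l_i),F(r_i)\big)=\frac1{1+e^{\kappa(r_i-\phi(l_i))}}\to\mathbf 1_S(i).
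$$

Let $I$ be a set of sample indices, chosen independently of the signs, whose intervals satisfy $0<L_i<y_0<R_i<\infty$. Averaging out the signs outside $I$ by Jensen's inequality gives

$$
\mathrm{Rad}(\mathcal H_\pi)\ge\frac1N\,\mathbb E\max_{S\subseteq I\text{ down-set}}\sum_{i\in S}\sigma_i. \tag{6}
$$

For (a), take $y_0=5/2$ and let $I$ index the observations of the form $(2-T,3+T]$. These are almost surely pairwise incomparable, so every subset is a down-set. The right side of (6) equals $\mathbb E|I|/(2N)\ge1/4$.

For (b), choose $y_0$ and a square in the given open set on which $l<y_0<r$. The law of $(L,R)$ is a mixture that gives some weight $\theta>0$ to the uniform law on this square. Let $I$ index the draws from that component. Then $|I|\ge\theta N/2$ with probability tending to one. The maximum in (6) is always nonnegative, so Fact A.5 gives the claim. ∎

### B.2. Proof of Theorem 3.3

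*Proof.* Fix an integer $m\ge1$. For $t\in[0,1]$, put

$$
A(t)=\tfrac14e^{m(t-1)},\qquad \beta(t)=\operatorname{dist}(mt,\mathbb Z).
$$

For $\omega\in\{\pm1\}^{d\times m}$ and $t\in[(j-1)/m,\,j/m]$, define

$$
F_\omega(2-t|x)=\tfrac12-A(t)\big(1+\tfrac12\omega_{xj}\beta(t)\big),\qquad
F_\omega(3+t|x)=\tfrac12+A(t)\big(1-\tfrac12\omega_{xj}\beta(t)\big).
$$

The pieces agree at the cell boundaries, where $\beta=0$. Since $\beta\le1/2$ and $|\beta'|=m$ almost everywhere, the functions $A(1\pm\beta/2)$ have derivative at least $mA/4>0$. Also, $F_\omega(1|x)=1/4$ and $F_\omega(4|x)=3/4$. Thus $F_\omega$ extends to a member of $\mathcal F_d$.

Suppose that $|u-1/2|<A(0)$. Left-censored observations have $\pi=1$, and right-censored observations have $\pi=0$. A middle observation with $X=x$ and $T$ in cell $j$ has

$$
\pi=\frac{u-1/2}{2A(T)}+\frac12+\frac14\omega_{xj}\beta(T).
$$

Let $h_{xj}$ equal $\beta(T)$ on these middle observations and zero elsewhere. Write $E_\omega=\hat G_{F_\omega}-G_{F_\omega}$, and choose $\omega_{xj}$ to be the sign of $(P_N-P)h_{xj}$. Throughout the window $|u-1/2|<A(0)$,

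$$
E_\omega(u)-E_{-\omega}(u)=\tfrac12\sum_{x,j}|(P_N-P)h_{xj}|. \tag{7}
$$

Conditionally on $X=x$ and $Y\in(2,3]$, the variance of $h_{xj}$ is $\frac1{12m}-\frac1{16m^2}\ge\frac1{48m}$. Its unconditional variance is therefore at least $1/(96dm)$. By (5), the expectation of (7) is at least $c\min\{1,\sqrt{dm/N}\}$.

The window has length $e^{-m}/2$. The triangle inequality now gives

$$
\mathbb E\max_\omega\|E_\omega\|_p\ge c\,(e^{-m}/2)^{1/p}\min\{1,\sqrt{dm/N}\}.
$$

Take $m=\lfloor\min\{p,N\}\rfloor$, for which $(e^{-m}/2)^{1/p}\ge1/(2e)$. ∎

In this construction, $g_{F_\omega}(1/2)\le2e^m$, while $\mathbb E\max_\omega|E_\omega(1/2)|\ge c\sqrt{dm/N}$ for $N\ge dm$. Any increasing weight valid in (3) must therefore be at least $c\sqrt m$ at slope $2e^m$.

### B.3. Proofs of Theorem 4.1 and Corollary 4.2

*Proof.* We may assume that $\varepsilon\le1$. We claim that, with probability at least $1-\delta$, the following hold for all $F$ and $u$:

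1. $|(P_N-P)\{\rho\le u\}|\le C\varepsilon$.
2. $|(P_N-P)U|\le C\varepsilon\sqrt k$ for every $k\ge1$ and every $k$-staircase $U$.
3. $|(P_N-P)B|\le C\varepsilon m^{1/4}$ for every rectangle $B$ and every $m\in[\varepsilon,1]$ with $\min\{PB,P_NB\}\le m$.

For item 1, use Fact A.4 with $\nu=1/4$ and failure probability $\delta/3$. For item 2, use it with Lemma A.2, $\nu=1/4$, and failure probabilities $2^{-k}\delta/3$.

For item 3, apply it to rectangles with $\nu=4^{-i}$ and failure probabilities $2^{-i}\delta/3$, for $i\ge1$. Choose $i$ with $4^{-i}<m\le4^{1-i}$. By item 2, both $PB$ and $P_NB$ are at most $Cm$. The deviation is therefore at most $C\varepsilon\sqrt i\,2^{-i}\le C\varepsilon m^{1/4}$. This proves the claim.

Work on this event and fix $F$ and $u$. Put

$$
g_*=\min\{g_F(u),\hat g_F(u)\},\qquad \Lambda=2(e+g_*),\qquad Q_s=\{0<a\le s,\ 0<b\le s\}.
$$

On $Q_s$ we have $\lambda<u<\rho$ and $\rho-\lambda\le2s$. The definition of the slope gives

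$$
\min\{PQ_s,P_NQ_s\}\le\Lambda s. \tag{8}
$$

Fix $W,\Theta$ and put $m_j=\Lambda s_{j+1}$. We have $B_j\subseteq Q_{s_{j+1}}$, and $B_j$ is empty when $s_j\ge1$. Split the indices into three groups.

*Case (i): $m_j>1$.* The indices with $s_{j+1}>1/\Lambda$ and $s_j<1$ are consecutive, and there are at most $2+\log\Lambda/(2W)$ of them. Their rectangles form a staircase. By item 2, its deviation is at most $C\varepsilon\sqrt{2+\log\Lambda/(2W)}$.

*Case (ii): $\varepsilon<m_j\le1$.* The $m_j$ form a geometric sequence with ratio $e^{2W}$. By (8) and item 3, the total deviation is at most

$$
C\varepsilon\sum_{j:m_j\le1}m_j^{1/4}\le\frac{C\varepsilon}{1-e^{-W/2}}\le C\varepsilon(1+2/W).
$$

*Case (iii): $m_j\le\varepsilon$.* These rectangles all lie in $Q_{\varepsilon/\Lambda}$. By (8) and item 2, that set has mass at most $C\varepsilon$ under both measures. The deviation of their union is therefore at most $C\varepsilon$.

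Insert these bounds and item 1 into (4). Jensen's inequality and $\mathbb E[1/W]=1/2$ give $|\hat G_F(u)-G_F(u)|\le C\varepsilon\sqrt{\log\Lambda}$, which implies (3).

For the corollary, use $(\log y)^{p/2}\le(p/2)^{p/2}y$ for $y\ge1$. Since $\int g_F\le1$,

$$
\big\|\sqrt{\log(e+g_F)}\big\|_p\le(e+1)^{1/p}\sqrt{p/2}\le C\sqrt p
$$

for $p<\infty$. The bound by $1$ is immediate for every $p$. ∎

### B.4. Proof of Theorem 4.3

*Proof.* Since $\sqrt{\log(e+x)}\le1+x$ for $x\ge0$, Theorem 4.1 gives both $|\hat G_F-G_F|\le C\varepsilon(1+g_F)$ and $|\hat G_F-G_F|\le C\varepsilon(1+\hat g_F)$. Apply Lemma A.3 first with $(G,H,g)=(G_F,\hat G_F,g_F)$ and then with $(\hat G_F,G_F,\hat g_F)$. ∎

### B.5. Proof of Theorem 4.4

*Proof.* For $q\in[0,1]$, let $\Phi_p(q)=\|q-\mathrm{id}\|_p$. This function is convex, and for finite $p$,

$$
\Phi_p(q)=\Big(\frac{q^{p+1}+(1-q)^{p+1}}{p+1}\Big)^{1/p}.
$$

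Jensen's inequality gives $(q^{p+1}+(1-q)^{p+1})^{1/p}\ge q^2+(1-q)^2$, with equality at $q=1/2$. Hence $\Phi_p(3/4)-\Phi_p(1/2)\ge(p+1)^{-1/p}/8\ge1/16$. The bound $1/16$ also holds for $p=\infty$. By convexity,

$$
\Phi_p(q')-\Phi_p(q)\ge(q'-q)/4\qquad(3/4\le q\le q'\le1). \tag{9}
$$

Suppose that $d\ge2$, and let $(x_1,y_1),\dots,(x_d,y_d)$ be shattered by level sets. The $x_j$ are distinct, because level sets are half-lines for fixed $x$. Also $0<y_j<\infty$, because every forecaster equals $0$ at zero and $1$ at infinity.

For each nonempty proper subset $S\subset\{x_1,\dots,x_d\}$, choose $F_S\in\mathcal F$ and $t_S\in(0,1)$ such that $F_S(y_j|x_j)<t_S$ for $x_j\in S$ and $F_S(y_j|x_j)>t_S$ otherwise. By continuity, there is $h>0$ for which all these inequalities persist on $[y_j,y_j+h]$.

Let $X=x_1$ with probability $3/4$, and divide the remaining mass equally among the other $x_j$. Given $X=x_j$, let $\mathbf M=(y_j,y_j+h)$ and let $Y$ be uniform between these times.

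Compose $F_S$ with increasing homeomorphisms that tend to $0$ below $t_S$ and to $1$ above it. On each compact subinterval of $(0,1)$, the population and empirical curves eventually equal the constants $P(X\in S)$ and $P_N(X\in S)$. Since the curves are monotone, their distances to the diagonal converge to the corresponding values of $\Phi_p$, including for $p=\infty$. Therefore

$$
\sup_{F\in\mathcal F}|\hat\gamma_p(F)-\gamma_p(F)|\ge\big|\Phi_p(P_N(X\in S))-\Phi_p(P(X\in S))\big|.
$$

This also holds when $S$ is the full set, since the right side is then zero.

Let $S$ consist of $x_1$ and all $x_j$ with $P_N(X=x_j)>P(X=x_j)$. Then $P(X\in S)\ge3/4$ and

$$
(P_N-P)(X\in S)=\sum_{j\ge2}\big((P-P_N)(X=x_j)\big)_+ .
$$

Each indicator on the right has variance at least $c/d$. By (5), the sum has expectation at least $c\min\{1,\sqrt{d/N}\}$. Now apply (9).

For $d=1$, fix $F\in\mathcal F$ and a single covariate value. Choose monitoring times at which $F$ equals $1/3$ and $2/3$. Let $Y$ fall before the first with probability $3/4$, and after the second otherwise. The same recalibration, with threshold $1/2$, gives the lower bound $\frac14\mathbb E((P_N-P)(L=0))_+\ge c/\sqrt N$. ∎

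### B.6. Proof of Proposition 4.6

*Proof.* Let $q=\Pr(Y\le1)$ and $z=F(1)$. The curve $G_F$ interpolates $(0,0)$, $(z,q)$, and $(1,1)$ linearly, so $\gamma_p^p(F)=|q-z|^p/(p+1)$.

Consider $q=1/2\pm\tau$ with $\tau=1/(10\sqrt N)$. The Kullback–Leibler divergence between the two sample laws is at most $4N\tau^2/(1/4-\tau^2)\le1/6$. By Pinsker's inequality, their total variation distance is below $1/3$. Every test thus errs with probability at least $1/3$ under one of them.

For (a), test by comparing $\hat F(1)$ with $1/2$. An error implies $\gamma_p^p(\hat F)\ge\tau^p/(p+1)$. For (b), take two forecasters with $z=1/4$ and $z=3/4$. The wrong choice has excess error $((1/4+\tau)^p-(1/4-\tau)^p)/(p+1)\ge c_pN^{-1/2}$. ∎

### B.7. Proof of Theorem 5.1

*Proof.* We may assume that $\eta\le1$. On the sample, the indicator of a rectangle equals $(h_1-h_2+h_3-h_4-1)_+$, where $h_1,h_2$ belong to the first class defining $r_N$ and $h_3,h_4$ belong to the second. By contraction, rectangles have Rademacher complexity at most $4r_N$. Symmetrization and McDiarmid's inequality then show that, with probability at least $1-\delta$, all rectangles and all sets $\{\rho\le u\}$ have deviation at most $C\eta$.

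Use the notation of Appendix B.3. The rectangles with $m_j\le\eta$ lie in $Q_{\eta/\Lambda}$. By (8) and the deviation bound, this set has mass at most $C\eta$ under both measures. At most $2+\log(\Lambda/\eta)/(2W)$ other rectangles are nonempty, and each has deviation at most $C\eta$. By (4),

$$
|\hat G_F(u)-G_F(u)|\le C\eta\big(1+\log(\Lambda/\eta)\big)\le C\eta\log(2+1/\eta)\,(1+g_*).
$$

Apply Lemma A.3 in both directions. ∎

### B.8. Proof of Theorem 5.2

*Proof.* Put $J=\lfloor\frac14\log_4N\rfloor$, $n=\lceil\sqrt N\rceil$, and $\tau_j=4^{-j}$ for $1\le j\le J$. Independently, let $X$ be uniform on $\{1,\dots,N^3\}$, let $Y$ be uniform on $(0,1)$, and choose $\mathbf M$ uniformly among the schedules $(\frac12-\tau_j,\frac12+\tau_j)$.

The sets $A_j=\{y:\tau_j/2<|y-\frac12|<3\tau_j/2\}$ are disjoint subsets of $(0,1)$. Let $\psi_j$ be an increasing piecewise linear homeomorphism of $[0,1]$ that is the identity outside $A_j$ and satisfies

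$$
\psi_j(\tfrac12\pm\tau_j)=\tfrac12\pm\tau_j-\tau_j/4 .
$$

Let $F_0(y)=\min\{y,1\}$. A member of $\mathcal F$ is specified by disjoint sets $S_1,\dots,S_J$ of covariate values, each of size at most $n$. It equals $\psi_j\circ F_0$ on $S_j$ and $F_0$ elsewhere.

*Complexity.* We have $\{\psi_j\le t\}=\{y\in[0,1]:y\le t\}$ unless $t\in A_j$. Each level set of $\mathcal F$ therefore differs from a level set of $F_0$ on at most $n$ covariate values. The sampled covariates are distinct with probability at least $1-1/N$, and half-lines have Rademacher complexity at most $C/\sqrt N$. Hence $r_N\le C/\sqrt N+n/N+1/N\le C/\sqrt N$.

*Population error.* Under each schedule, the probability of a cell equals its $F_0$-length, so $G_{F_0}=\mathrm{id}$. Thus $\gamma_\infty(F)\le Jn/N^3$ for every $F\in\mathcal F$.

*Empirical error.* The number of observations with interval $(\frac12-\tau_j,\frac12+\tau_j]$ is binomial with mean $2N\tau_j/J\ge2N^{3/4}/J$. By Chebyshev's inequality and a union bound, with probability tending to one all $J$ counts are at least $n$ and all sampled covariates are distinct.

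On this event, let $S_j$ consist of the covariates of $n$ such observations. At $u=1/2$, the contribution of each selected observation rises from $1/2$ to $5/8$, and all other contributions are unchanged. The curve $\hat G_F$ is continuous, so

$$
\hat\gamma_\infty(F)\ge\frac{Jn}{8N}-\big|\hat G_{F_0}(\tfrac12)-\tfrac12\big|.
$$

The last term has second moment at most $1/N$, and $J$ is of order $\log N$. Therefore $\hat\gamma_\infty(F)-\gamma_\infty(F)\ge c\log N/\sqrt N$ with probability tending to one. ∎
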